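# The Width Cost of Deep Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a randomly initialized network must be for depth to improve the conditioning of its kernel matrix. Agarwal, Awasthi and Kale proved that at infinite width every normalized non-linear activation drives the condition number to 1, and they deduced fast training at polynomial width. We show that no single polynomial works for all activations. For every $A$ we construct a smooth, bounded, increasing activation for which, at width $n^A$, depth leaves both the top layer kernel and the neural tangent kernel of $n$ inputs almost as badly conditioned as the data. For the top layer kernel we also give matching upper and lower bounds. The worst-case exponent of the width has order $\mu^{-1/2}$, where $\mu$ is the coefficient of non-linearity. At depth $L$, normalized GELU and softplus need width exponential in $L$, and normalized ReLU needs width $nL+L^3\log n$. For normalized ReLU at width $m\ge n^{3/2}$, the condition number jumps from $1+o(1)$ to $e^{\Omega(L)}$ at a critical depth of about $3.20\,(m/\log n)^{1/3}$.

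## 1 Introduction

An activation is *normalized* if it maps a standard Gaussian to a variable of mean 0 and variance 1. Agarwal, Awasthi and Kale (2021), henceforth AAK, showed that this property makes depth act as a preconditioner. For $n$ inputs with separation $\delta$, the kernel matrices of an infinitely wide random network are close to multiples of the identity after $O(\log(n/\delta)/\mu)$ layers. They transfer this to finite networks through a concentration bound that needs width exponential in the depth, and they leave low width as an open question.

It is natural to suspect that the exponential dependence comes from the proof. Correlations contract towards 0, so errors in them should be forgotten. We show that it is often necessary, because errors in the *lengths* of the representations need not be forgotten. A normalized activation is in general centered only at unit length. An input whose length has drifted acquires a component along the all-ones vector, and $n$ such components add up to a large eigenvalue. Depth therefore removes the correlations in the data while creating new ones, and the width decides which effect wins.

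### 1.1 Our contributions

1. **Matching width thresholds.** Let $\gamma$ be the derivative of the length map at 1. For a class of activations that includes ReLU, GELU and softplus, the threshold width for conditioning is $n\gamma^{2L}$ if $\gamma>1$, and $nL+L^3\log n$ in the non-degenerate case $\gamma=1$ (Theorem 1).

2. **A cutoff in depth.** When $\gamma=1$, as for normalized ReLU, conditioning is lost abruptly. We find the critical depth with its leading constant (Theorem 2).

3. **The best polynomial width.** Optimizing over the depth, we find the exact exponent of the required width when $\gamma>1$ (Theorem 3). The argument of AAK gives an exponent of order at least $1/\mu$. This can be lowered to order $1/\sqrt\mu$ and no further (Corollary 4).

4. **An activation for which depth does not help.** For any prescribed polynomial width, we construct an activation that satisfies the hypotheses of both training theorems of AAK and leaves both kernels with condition number at least $n^{1-\epsilon}$ (Theorem 5). Gradient descent on the top layer then needs $n^{1-\epsilon}$ steps (Theorem 6).

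### 1.2 Related work

The finite-width guarantee of AAK comes from Daniely, Frostig and Singer (2016). Infinite-width conditioning is also studied by Xiao, Pennington and Schoenholz (2020) and Joudaki and Hofmann (2024). Fan and Wang (2020) compute limiting spectra at linear width and fixed depth.

The closest work is by Joudaki, Daneshmand and Bach (2023). They prove isometry in the mean-field limit. They also observe experimentally that a centered and rescaled ReLU fails at finite width without layer normalization, whereas SELU and tanh do not. Theorems 1 and 2 prove this failure and locate it. We know of no earlier matching width bounds for the condition number when $\gamma\ge1$.

The length map is due to Poole et al. (2016), and Long and Sedghi (2019) justify it at fixed depth. Roberts, Yaida and Hanin (2022) discuss its half-stable fixed points. Li, Nica and Roy (2022) characterize exploding norms at depth proportional to width, for activations that approach the identity as the width grows. Our activation is fixed.

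Several ideas in the proofs are classical. The exponent $1/3$ for a single trajectory is the scaling of noisy intermittency (Eckmann, Thomas and Wittwer, 1981). Our change of measure follows Freidlin and Wentzell (1984). Lemma 10 adapts an argument for interval maps without 2-cycles (Coppel, 1955). Low-rank terms caused by fluctuating lengths appear in El Karoui (2010).

## 2 Notation and preliminaries

The inputs $x_1,\dots,x_n$ are unit vectors in any dimension.

**Assumption 1.** $|x_i\cdot x_j|\le1-\delta$ for $i\ne j$.

Set $\Phi_0(x)=x$, $\Phi_l(x)=m^{-1/2}\sigma(W_l\Phi_{l-1}(x))$ and $f(x)=v\cdot\Phi_L(x)$. All weights are independent $\mathcal N(0,1)$. Let $K_l$ be the Gram matrix of the vectors $\Phi_l(x_i)$. The top layer kernel matrix is $K=K_L$. The neural tangent kernel matrix $\Theta$ is the Gram matrix of the gradients of $f(x_i)$ with respect to all weights. We write $\kappa=\lambda_{\max}/\lambda_{\min}$.

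Throughout, $Z\sim\mathcal N(0,1)$, and $\sigma$ is Lipschitz and non-linear with $\mathbb E\sigma(Z)=0$ and $\mathbb E\sigma(Z)^2=1$. Define the length map and the mean map
$$V(q)=\mathbb E\,\sigma(\sqrt qZ)^2,\qquad M(q)=\mathbb E\,\sigma(\sqrt qZ).$$
Both are smooth on $(0,\infty)$. Our results involve the constants
$$\mu=1-(\mathbb E Z\sigma(Z))^2,\quad \chi=\mathbb E\sigma'(Z)^2,\quad \gamma=V'(1),\quad a=\tfrac12V''(1),\quad s=\operatorname{Var}\big(\sigma(Z)^2\big).$$
We have $s>0$, and the Hermite expansion gives $0<\mu\le1$ and $\chi\ge1+\mu$. Let
$$L^*=\frac{\log(1/\delta)}{\log\chi}+\frac{\log n}{\log\frac1{1-\mu}},$$
where the second term is 0 if $\mu=1$. We call the network *deep* if $L\ge L^*+\epsilon\log(n/\delta)$ for some fixed $\epsilon>0$.

The lower bounds need an activation that loses its centering away from unit length.

**Assumption 2.** The even part $\sigma_e(x)=(\sigma(x)+\sigma(-x))/2$ is monotone and non-constant on $[0,\infty)$. Moreover, either $\sigma$ is bounded or $\liminf_{x\to\infty}|\sigma_e(x)|/x>0$.

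This holds for GELU and for every convex $\sigma$. It excludes odd activations.

**Conventions.** We fix $\sigma$ and let $n\to\infty$. The data, $\delta$, $m$ and $L$ may depend on $n$ arbitrarily, subject to Assumption 1 and
$$m\ge n,\qquad L\le e^{\sqrt m}.$$
For $m<n$ the matrix $K$ is singular. "Every depth" means every depth in this range, and "w.h.p." means with probability tending to 1. Constants $c,C>0$ depend only on $\sigma$ and on parameters declared fixed.

## 3 Main results on conditioning at finite width

### 3.1 Top layer kernel matrix

Define
$$w=\begin{cases}n\log(nL)&\text{if }\gamma<1,\\ nL+L^3\log n&\text{if }\gamma=1,\\ n\gamma^{2L}&\text{if }\gamma>1.\end{cases}$$

**Theorem 1.**

(a) If the network is deep and $m/w\to\infty$, then $\|K-I\|\to0$ in probability.

(b) Let Assumption 2 hold and $\gamma\ge1$. If $\gamma=1$, suppose also that $a\ne0$ and $\delta\ge e^{-m^{1/4}}$. If $m/w\to0$, then $\kappa(K)\to\infty$ in probability.

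Part (b) applies to every data set, including orthonormal inputs. The proofs are in Appendices A and B. Appendix F computes the following table, in which each activation is normalized.

| Activation | $\gamma$ | Width |
|---|---|---|
| $\max(x-b,0)$, $b<0$ | $<1$ | $m\gg n\log(nL)$ suffices |
| ReLU | $=1$ | threshold $nL+L^3\log n$ |
| $\max(x-b,0)$ with $b>0$, GELU, softplus | $>1$ | threshold $n\gamma^{2L}$ |

The shifted ReLUs are the NormReLU family of AAK, whose experiments use $b=-1.5975$. Their infinite-width theorem applies to every $b$. At finite width the sign of $b$ separates three regimes.

The term $L^3\log n$ marks a sharp transition. Let
$$\omega=\int_0^\infty\frac{dx}{\sqrt{1+x^4}}=1.854\ldots,\qquad L_c=\left(\frac{\omega^4}{6a^2s}\cdot\frac m{\log n}\right)^{1/3}.$$

**Theorem 2.** Let Assumption 2 hold, with $\gamma=1$, $a\neq0$ and $\delta\ge e^{-m^{1/4}}$. Fix $t,\epsilon>0$.

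(a) If $L/L_c\to t<1$ and $m\ge n^{3/2}$, then $\kappa(K)\to1$ in probability.

(b) If $t>1$ and $L\ge tL_c$, then $\kappa(K)\ge n^{1-t^{-3}-\epsilon}$ w.h.p.

(c) For normalized ReLU, $L_c\approx3.20\,(m/\log n)^{1/3}$. If $L/L_c\to t>1$, then w.h.p.
$$\kappa(K)\ge\left(\tfrac{\pi}{\pi-1}\right)^{(t-1-\epsilon)L_c}.$$

At depth of order $L_c$, a typical input still has length $1+o(1)$. The transition is caused by a few inputs whose lengths make a large deviation. The proof is in Appendix C.

### 3.2 The best polynomial width

When $\gamma>1$, the network must be deep enough to decorrelate the data and shallow enough to preserve lengths. The next theorem says when both are possible.

**Theorem 3.** Let Assumption 2 hold, with $\gamma>1$ and $\mu<1$. Fix $\nu\ge0$ and $A$, let $\delta=n^{-\nu}/2$, and put
$$A^*=1+2\log\gamma\left(\frac1{\log\frac1{1-\mu}}+\frac{\nu}{\log\chi}\right).$$

(a) If $A>A^*$ and $m\ge n^A$, there is a depth $L=O(\log n)$ at which $\kappa(K)\to1$ in probability for every data set.

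(b) If $A<A^*$, $m\le n^A$ and $x_i\cdot x_j=1-\delta$ for all $i\ne j$, there is $c>0$ such that, for every depth, $\kappa(K)\ge n^c$ w.h.p.

**Corollary 4.** There are absolute constants $c,C>0$ with the following properties. For every 2-Lipschitz normalized activation, width $(n/\delta)^{C/\sqrt\mu}$ gives $\kappa(K)\to1$ in probability at a suitable depth. There are such activations with arbitrarily small $\mu$ for which width $(n/\delta)^{c/\sqrt\mu}$ fails at every depth on the data of Theorem 3(b), for each fixed $\nu$.

### 3.3 Neural tangent kernel matrix

The activations behind Corollary 4 defeat the neural tangent kernel as well. We use inputs with $x_i\cdot x_j=1/2$ for $i\ne j$, whose Gram matrix has condition number $n+1$.

**Theorem 5.** For every $A\ge1$ and $\epsilon>0$ there is a normalized activation that is smooth, bounded and strictly increasing, has bounded derivatives of all orders, and satisfies the following. On these inputs, for every $m\le n^A$ and every depth, w.h.p.
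$$\min\{\kappa(K),\ \kappa(\Theta),\ \lambda_{\max}(K)\}\ge n^{1-\epsilon}.$$

This is consistent with AAK, whose polynomial may depend on the activation. It shows that the degree must depend on it. Theorem 5 and Corollary 4 are proved in Appendix D.

## 4 Implications for optimization

Train only $v$, by gradient descent with step size $\eta$ on the loss $\frac1n\sum_i(f(x_i)-y_i)^2$. Each step multiplies the residual vector by $I-\frac{2\eta}nK$. In the setting of Theorem 1(a), the choice $\eta=n/2$ therefore multiplies the loss by $o(1)$ at each step. The iteration is unstable when $\eta>n/\lambda_{\max}(K)$. For our example, every stable step size is slow.

**Theorem 6.** Take the setting of Theorem 5 with parameters $A$ and $\epsilon/2$, and let the labels be independent uniform signs. Let $0\le\eta\le n/\lambda_{\max}(K)$ be any function of the hidden weights. Then w.h.p. the loss is at least $1-o(1)$ throughout the first $n^{1-\epsilon}$ steps.

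The proof is in Appendix E.

## 5 Conclusions and future directions

The coefficient of non-linearity controls the depth that conditioning needs, and the stability of the length map controls the width. Our matching bounds concern the top layer kernel. For the neural tangent kernel we prove only a lower bound at initialization. Its exact threshold remains open here, as does the behavior of training when the hidden weights move far.

## Appendix A. Conditioning analysis

We extend the network beyond layer $L$ when convenient. Let $\mathbb E_l$ denote expectation given $W_1,\dots,W_l$. Conditionally on these weights, $K_{l+1}$ is the average of $m$ independent copies of $\sigma(y)\sigma(y)^\top$ with $y\sim\mathcal N(0,K_l)$. Write
$$q_{i,l}=(K_l)_{ii},\quad u_{i,l}=q_{i,l}-1,\quad U_{i,l}=\max_{k\le l}|u_{i,k}|,\quad \xi_{i,l+1}=q_{i,l+1}-V(q_{i,l}).$$
Let $\rho_{ij,l}=(K_l)_{ij}/\sqrt{q_{i,l}q_{j,l}}$. We drop indices that are clear from context. The process $(q_{i,l})_l$ has the same law for every input.

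### A.1 Lengths

When $|u_l|\le1/2$, Taylor's theorem gives
$$u_{l+1}=\gamma u_l+au_l^2+O(|u_l|^3)+\xi_{l+1}.\tag{1}$$
The cumulant generating function of $\sigma(\sqrt qZ)^2$ is smooth near 0, jointly in its argument and in $q\in[1/2,3/2]$. Hence, for $|u_l|\le1/2$ and $|t|\le cm$,
$$\frac{d^2}{dt^2}\log\mathbb E_le^{t\xi_{l+1}}=\frac sm\Big(1+O\big(|u_l|+|t|/m\big)\Big).\tag{2}$$

Suppose $\gamma\ge1$. Let $\tau_0$ be the first layer with $|u_l|>1/2$, and put
$$G_l=\sum_{k=1}^{l\wedge\tau_0}\gamma^{-k}\xi_k,\qquad N_l=\max_{k\le l}|G_k|,\qquad S_l=\sum_{k=1}^l\gamma^{-2k},\qquad \Sigma_l=\sum_{k=0}^{l-1}\gamma^k.$$
Doob's inequalities and (2) give
$$\mathbb EN_l^2\le CS_l/m,\qquad \Pr(N_l>x)\le2e^{-cmx^2/S_l}\quad(0<x\le c).\tag{3}$$

**Lemma 7 (Linearization).** Let $\gamma\ge1$. There is $c_0>0$ such that, if $\Sigma_lN_l\le c_0$, then for all $k\le l$,
$$|\gamma^{-k}u_k-G_k|\le C\Sigma_lN_l^2\qquad\text{and}\qquad|u_k|\le2\gamma^kN_l.$$

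*Proof.* Suppose the second bound holds for all $j<k$. For small $c_0$ this implies $\tau_0\ge k$. By (1),
$$|\gamma^{-k}u_k-G_k|\le C\sum_{j<k}\gamma^{-j-1}u_j^2\le C\Sigma_lN_l^2\le N_l.$$
This proves both bounds at $k$. ∎

### A.2 Correlations

Let $\hat\sigma_k(q)$ be the coefficients of $\sigma(\sqrt q\,\cdot)$ in the orthonormal Hermite basis. Mehler's formula says that
$$\mathbb E_l(K_{l+1})_{ij}=\sum_{k\ge0}\hat\sigma_k(q_i)\hat\sigma_k(q_j)\rho_{ij}^k.$$
Each term is a positive semidefinite matrix in $(i,j)$. Put $b_i=\hat\sigma_1(q_i)/\sqrt{q_i}$. For $|u_i|,|u_j|\le1/2$ we obtain
$$\mathbb E_l(K_{l+1})_{ij}=M(q_i)M(q_j)+b_ib_j(K_l)_{ij}+O\big((K_l)_{ij}^2\big),\tag{4}$$
where $|M(q_i)|\le C|u_i|$ and $b_i^2=1-\mu+O(|u_i|)$.

**Lemma 8 (Decorrelation).** Fix $\theta\in(1-\mu,1)$ and $\chi'\in(1,\chi)$. There are a constant $\eta>0$ and a layer $l_0=\log(1/\delta)/\log\chi'+O(1)$ with the following property. Let $i\ne j$ and $1\le t\le cm$. Outside an event of probability $CLe^{-t}$, every $l\in[l_0,L]$ with $U_{i,l},U_{j,l}\le\eta$ satisfies
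$$|(K_l)_{ij}|\le\theta^{l-l_0}+CU_{i,l}U_{j,l}+C\sqrt{t/m}.$$

*Proof.* We consider only the layers before either squared length leaves $[1-\eta,1+\eta]$. If the current correlation is $\rho$, write the next preactivation vectors as
$$y=\sqrt{q_i}X,\qquad y'=\sqrt{q_j}\big(\rho X+\sqrt{1-\rho^2}\,X'\big),$$
with $X,X'$ independent standard Gaussians in $\mathbb R^m$. Let $\zeta=\sigma(y')-\mathbb E[\sigma(y')\mid X]$. Its coordinates are i.i.d. Given $X$, they are independent and centered, with subgaussian norm at most $C\sqrt{1-\rho^2}$. Their second moment is $(1-\rho^2)F(q_j,\rho^2)$, where
$$F(q,z)=\sum_{k\ge1}\hat\sigma_k(q)^2(1+z+\dots+z^{k-1}).$$

Let $P$ project onto the orthogonal complement of $\sigma(y)$ and $\mathbb E[\sigma(y')\mid X]$. Both vectors are functions of $X$. The distance from $\sigma(y')$ to the line through $\sigma(y)$ is at least $\|P\zeta\|$. Fix $\epsilon>0$. Apply Bernstein's inequality to $\|\zeta\|^2$, and subgaussian tail bounds to the two removed components. With probability $1-Ce^{-cm}$,
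$$\|P\zeta\|^2\ge m(1-\rho^2)\big(F(q_j,\rho^2)-\epsilon\big).$$
Truncating the series shows that $F(q_j,z)\ge F(1,z)-\epsilon$ on $[0,1]$ when $\eta$ is small. The next correlation $\rho_+$ then satisfies
$$1-\rho_+^2\ge(1-\rho^2)\big(F(1,\rho^2)-3\epsilon\big).$$

Now $F(1,z)\ge1+\mu z$, and $F(1,z)\uparrow\chi$ as $z\uparrow1$. Fix a small $r>0$ and then take $\epsilon$ small. The quantity $1-\rho^2$ starts at $\delta$ or more. It grows by a factor at least $\chi'$ per layer until it exceeds a constant, and by a factor at least $1+\mu r^2/2$ while $|\rho|\ge r$. So $|(K_l)_{ij}|\le2r$ at some layer $l\le l_0$.

Whenever $|(K_l)_{ij}|\le2r$, equation (4) and Bernstein's inequality give
$$|(K_{l+1})_{ij}|\le\theta|(K_l)_{ij}|+C|u_{i,l}u_{j,l}|+C\sqrt{t/m}$$
with probability $1-2e^{-t}$. The right side is at most $2r$ if $\eta$ and $t/m$ are small. Iterating proves the lemma. ∎

### A.3 The spectrum

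**Proposition 9.** Suppose the network is deep, $m/(n\log(nL))\to\infty$, and $\sum_iU_{i,L}^2\to0$ in probability. Then $\|K-I\|\to0$ in probability.

*Proof.* Since the network is deep, we can choose $\theta$ and $\chi'$ in Lemma 8 so that $n\theta^{L-l_0}\to0$. Take $t=3\log(nL)$. By a union bound, w.h.p. and uniformly in $l_0\le l\le L$,
$$\max_i\sum_{j\ne i}(K_l)_{ij}^2\le3n\theta^{2(l-l_0)}+o(1).$$
Up to a constant, this bounds the operator norm of the off-diagonal remainder in (4). The first term of (4) contributes at most $C\sum_iu_{i,l}^2=o(1)$.

For the sampling error we use a standard bound (Vershynin, 2012, Remark 5.40). Suppose all unit marginals of a random vector in $\mathbb R^n$ have subgaussian norm at most $b$, and $n+t\le m$. Then with probability $1-2e^{-t}$, the empirical second moment matrix of $m$ copies is within $Cb^2\sqrt{(n+t)/m}$ of its mean.

When $\sum_iu_{i,l}^2\le1/4$, the vector $\sigma(y)$ has mean of bounded norm. Gaussian concentration then gives $b\le C\|K_l\|^{1/2}$. Thus w.h.p. $\|K_{l+1}-\mathbb E_lK_{l+1}\|\le o(1)\|K_l\|$ for all $l<L$.

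Let $O_l$ be the off-diagonal part of $K_l$. Since $\|K_l\|\le2+\|O_l\|$ and $\max_ib_i^2=1-\mu+o(1)$, we obtain
$$\|O_{l+1}\|\le\theta\|O_l\|+Cn\theta^{2(l-l_0)}+o(1).$$
Starting from $\|O_{l_0}\|\le2n$, this gives $\|O_L\|\le Cn\theta^{L-l_0}+o(1)=o(1)$. The diagonal tends to $I$ by hypothesis. ∎

**Proof of Theorem 1(a).** In all three cases $w\ge cn\log(nL)$. So it suffices to show $\sum_iU_{i,L}^2\to0$.

If $\gamma>1$, then (3) gives $\mathbb E\sum_i\gamma^{2L}N_{i,L}^2\le Cw/m\to0$. Lemma 7 applies to all inputs and gives the claim.

If $\gamma=1$, then $\Pr(\max_iLN_{i,L}>c_0)\le2ne^{-cm/L^3}\to0$, and $\mathbb E\sum_iN_{i,L}^2\le CnL/m\to0$. Again Lemma 7 applies.

If $\gamma<1$, note that $\gamma=\frac12\mathbb E[\sigma(Z)^2(Z^2-1)]\ge-\frac12$. So $V$ contracts near 1. Bernstein's inequality and (1) give $\max_iU_{i,L}\le C\sqrt{\log(nL)/m}$ w.h.p. ∎

## Appendix B. Lower bounds

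Assumption 2 is in force in this appendix.

### B.1 Consequences of a drifting length

We have $M(q)=\mathbb E\sigma_e(\sqrt q|Z|)$. So $M'$ has a constant non-zero sign on $(0,\infty)$, and $M$ vanishes only at 1. For $q\ge2$, either alternative in Assumption 2 bounds the subgaussian norm $\|\sigma(\sqrt qZ)\|_{\psi_2}$ by $C|M(q)|$. Together with compactness of $[0,2]$, this gives, for all $q\ge0$,
$$V(q)\ge c,\qquad\|\sigma(\sqrt qZ)\|_{\psi_2}^2\le CV(q),\qquad M(q)^2\ge c\min\{1,(q-1)^2\}V(q).\tag{5}$$
By Bernstein's inequality, for each fixed $\eta>0$, w.h.p.
$$|\log q_{i,l+1}-\log V(q_{i,l})|\le\eta\quad\text{for all }i\text{ and all }l\le e^{\sqrt m}.\tag{6}$$

**Lemma 10 (No return).** Fix a compact interval $J\subset(1,\infty)$ on which $V(q)>q$. W.h.p., whenever $q_{i,k}\in J$, we have $q_{i,l}\ge q_{i,k}$ for all $k\le l\le L$. The same holds with the inequalities reversed if $J\subset(0,1)$ and $V(q)<q$ on $J$.

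*Proof.* The function $\sqrt qV(q)=(2\pi)^{-1/2}\int\sigma(x)^2e^{-x^2/(2q)}dx$ is increasing. So, with $g(z)=\log V(e^z)$, the function $g(z)+z/2$ is increasing. Let $z_l=\log q_l$, and use (6) with $3\eta\le\min_J\log(V(q)/q)$. Then $z_{k+1}>z_k$.

Suppose $z_k,\dots,z_l\ge z_k$, where $l>k$. There is $j\in[k,l)$ with $z_j\le z_l\le z_{j+1}\le g(z_j)+\eta$. Therefore
$$g(z_l)\ge g(z_j)-\frac{z_l-z_j}2\ge\frac{g(z_j)+z_j-\eta}2\ge\frac{g(z_k)+z_k-\eta}2\ge z_k+\eta.$$
Hence $z_{l+1}\ge z_k$. For the other case, replace $z$ by $-z$ and $g(z)$ by $-g(-z)$. ∎

Put $\kappa^-=\lambda_{\max}(K)/\min_iK_{ii}$. Then $1\le\kappa^-\le\kappa(K)$. By (5) and (6), also $\lambda_{\max}(K)\ge c\kappa^-$ w.h.p.

**Lemma 11 (Common direction).** Let $0<b\le1$ satisfy $mb^2\to\infty$, and let $n_b$ be the number of inputs with $|u_{i,L-1}|\ge b$. Then $\kappa^-\ge cn_bb^2$ w.h.p.

*Proof.* With $e=m^{-1/2}(1,\dots,1)$, we have
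$$\kappa^-\ge\sum_i\frac{(e\cdot\Phi_L(x_i))^2}{q_{i,L}}.$$
Condition on the first $L-1$ layers, and let $q=q_{i,L-1}$ for one of the $n_b$ inputs. Then $e\cdot\Phi_L(x_i)$ has mean $M(q)$ and variance at most $V(q)/m\le CM(q)^2/(mb^2)$. With probability $1-o(1)$, the $i$-th term is therefore at least $M(q)^2/(8V(q))\ge cb^2$. By Markov's inequality, w.h.p. this holds for at least half of the $n_b$ inputs. ∎

### B.2 Proof of Theorem 1(b)

**Proposition 12.** If $\gamma>1$ and $\epsilon_n\to0$, then $\kappa^-\ge\epsilon_n\,n\min\{1,\gamma^{2L}/m\}$ w.h.p.

*Proof.* The claim is trivial for bounded $L$, because $m\ge n$. Passing to a subsequence, assume $L\to\infty$.

By (2), for fixed $k$ the vector $\sqrt m(\xi_1,\dots,\xi_k)$ converges in law to $\mathcal N(0,sI)$. The remaining terms of $\sqrt mG_l$ have variance $O(\gamma^{-2k})$. So $\sqrt mG_l$ converges to $\mathcal N(0,s/(\gamma^2-1))$ along any sequence $l\to\infty$.

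Fix $p>0$. By this limit and (3), there are $b,B>0$ such that $b\le\sqrt m|G_l|\le\sqrt mN_l\le B$ with probability at least $1-p$ for large $n$. Take a small fixed $\eta>0$, and let $l_1$ be the last layer with $\gamma^{l_1}\le\eta\sqrt m$. If $l\le l_1$, then on this event Lemma 7 gives
$$|u_k|\le\frac{2B\gamma^k}{\sqrt m}\ \ (k\le l),\qquad|u_l|\ge\frac{b\gamma^l}{2\sqrt m},\qquad\operatorname{sign}u_l=\operatorname{sign}G_l.\tag{7}$$

Use $l=\min\{L-1,l_1\}$. If $l=l_1$, then $|u_l|\in[b\eta/(2\gamma),2B\eta]$. There $V$ moves points away from 1, so Lemma 10 applies. In either case, for some $c_p>0$,
$$|u_{L-1}|\ge c_p\min\{1,\gamma^L/\sqrt m\}$$
with probability at least $1-p-o(1)$. By Markov's inequality, half of the inputs satisfy this bound with probability at least $1-2p-o(1)$. Apply Lemma 11 and let $p\to0$. ∎

This proves Theorem 1(b) for $\gamma>1$.

Now let $\gamma=1$. If $L\ge2L_c$, use Theorem 2(b), which is proved independently in Appendix C. Passing to a subsequence, we may therefore assume $L\le2L_c$. Then $L^3\log n=O(m)$, so $m/w\to0$ forces $nL/m\to\infty$ and $L\to\infty$.

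Since $L^3/m\to0$, Lemma 7 and (3) show that $\sqrt{m/L}\,(u_{L-1}-G_{L-1})\to0$ in probability. By (2), the increments of $G$ have conditional variances $(s+o(1))/m$ w.h.p. and conditional fourth moments $O(m^{-2})$. The martingale central limit theorem gives $\sqrt{m/L}\,u_{L-1}\Rightarrow\mathcal N(0,s)$.

Thus, for each $p>0$, half of the inputs have $|u_{i,L-1}|\ge c_p\sqrt{L/m}$ with probability at least $1-p-o(1)$. On this event Lemma 11 gives $\kappa^-\ge cc_p^2nL/m\to\infty$. ∎

### B.3 Proof of Theorem 3

We use the following elementary bound twice.

**Lemma 13.** Fix $\alpha,\beta\ge1$ and $C_1,\eta>0$. Suppose non-negative sequences satisfy $t_0,r_0\le1$ and
$$t_{k+1}\le\alpha t_k+C_1r_k/m,\qquad r_{k+1}\le\beta r_k+C_1t_k.$$
Then $t_k\le\alpha^k+C(\alpha\beta+\eta)^k/m$ for large $m$.

*Proof.* The quantity $r_k+(C_1/\eta)t_k$ grows by a factor at most $\alpha\beta+\eta$ per step. Substitute the resulting bound on $r_k$ into the first inequality and sum. ∎

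**Lemma 14 (Shallow networks).** Let $\gamma>1$, $\mu<1$, $m\le n^A$, and $x_i\cdot x_j=1-\delta$ for $i\neq j$, with $\delta\le1/2$. Fix $\epsilon,\epsilon'>0$ and suppose $\gamma^{2L}\le mn^{-\epsilon}$. Then w.h.p.
$$\kappa^-\ge n^{1-\epsilon'}(1-\mu)^{\max\{0,\ L-\log(1/\delta)/\log\chi\}}.$$

*Proof.* Here $L=O(\log n)$. By (3) and Lemma 7, w.h.p. $\max_iU_{i,L}\le n^{-\epsilon/3}$.

*The inputs stay close at first.* For a pair of inputs, let $D_l=\|\Phi_l(x_i)-\Phi_l(x_j)\|^2$ and $\Delta_l=(q_{i,l}-q_{j,l})^2$. Set both to 0 from the first layer at which $|u_i|$ or $|u_j|$ exceeds $n^{-\epsilon/3}$. For standard Gaussians $X,X'$ with correlation $\rho$,
$$\mathbb E\big(\sigma(\sqrt qX)-\sigma(\sqrt qX')\big)^2=2\sum_k\hat\sigma_k(q)^2(1-\rho^k)\le2(1-\rho)\,q\,\mathbb E\sigma'(\sqrt qZ)^2.$$
Also $2(1-\rho)\le D_l/\sqrt{q_iq_j}$, and replacing $q_i$ by $q_j$ changes $\sigma(\sqrt{q_i}X')$ by at most $C\sqrt{\Delta_l}$ in $L^2$. So, for any fixed $\eta>0$,
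$$\mathbb E_lD_{l+1}\le(\chi+\eta)D_l+C\Delta_l.$$
The difference $q_{i,l+1}-q_{j,l+1}$ has conditional mean $V(q_i)-V(q_j)$. Since $\sigma$ is Lipschitz, its conditional variance is at most $CD_l/m$. So
$$\mathbb E_l\Delta_{l+1}\le(\gamma^2+\eta)\Delta_l+CD_l/m.$$
Apply Lemma 13 to $t_l=\mathbb ED_l/(2\delta)$ and $r_l=m\,\mathbb E\Delta_l/(2\delta)$. Since $\gamma^{2L}\le m$ and $\eta$ is arbitrary, $\mathbb ED_l\le\delta\chi^ln^{o(1)}$ for $l\le L$.

Fix a small $\epsilon''>0$. Let $l'$ be the last layer $l\le L$ with $\delta\chi^l\le n^{-\epsilon''}$. At layer $l'$ the average squared distance between representations tends to 0 in probability. Testing against the all-ones vector gives $\|K_{l'}\|\ge n/2$ w.h.p. If there is no such layer, take $l'=0$, where the same bound holds.

*The top eigenvalue then decays slowly.* Keeping only the linear term in Mehler's formula gives
$$\|\mathbb E_lK_{l+1}\|\ge(1-\mu-o(1))\|K_l\|.$$
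Let $z$ be a unit top eigenvector of $\mathbb E_lK_{l+1}$. The variable $z\cdot\sigma(y)$ has second moment $\|\mathbb E_lK_{l+1}\|$, and its centered version has subgaussian norm at most $C\|K_l\|^{1/2}$. Its subgaussian norm is therefore at most a constant times its $L^2$ norm. By Bernstein's inequality, w.h.p. $\|K_{l+1}\|\ge(1-\mu-o(1))\|K_l\|$ for all $l<L$.

Iterate from $l'$ to $L$ and take $\epsilon''$ small. ∎

**Proof of Theorem 3.** Note that $n\gamma^{2L^*}$ has order $n^{A^*}$. Part (a) is Theorem 1(a) with $L=\lceil L^*+\epsilon\log(n/\delta)\rceil$ and $\epsilon$ small.

For (b), fix $c_1\in(0,1)$ with $A+c_1<A^*$. If $\gamma^{2L}\ge mn^{c_1-1}$, Proposition 12 gives $\kappa^-\ge n^{c_1/2}$. Otherwise $n\gamma^{2L}\le n^{A+c_1}$, so $L\le L^*-c_2\log n$ for a constant $c_2>0$. Lemma 14 with small $\epsilon'$ then gives $\kappa^-\ge n^c$. ∎

## Appendix C. Proof of Theorem 2

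### C.1 A change of measure

Fix $\beta\in(0,1]$ and set
$$H=\frac{6\beta\log n}\omega,\qquad T=\Big(\frac m{a^2sH}\Big)^{1/3},\qquad X_l=aTu_l,\qquad\zeta_l=aT\xi_l.$$
Then $\omega T=\beta^{-1/3}L_c$, $T=m^{1/3-o(1)}$ and $H=O(\log m)$. Call an event *negligible* if its probability is at most $e^{-m^c}$.

By (3), there is a constant $C_0$ such that w.h.p.
$$|aTG_{i,l}|\le C_0\quad\text{for all }i\text{ and all }l\le3\omega T.\tag{8}$$
By (1), for a small constant $\eta_0>0$,
$$X_{l+1}-X_l-\zeta_{l+1}\ge X_l^2/(2T)\quad\text{whenever }|u_l|\le2\eta_0.\tag{9}$$

Fix a large $R\ge4C_0$. Let $\tau$ be the first layer with $|X_l|\ge R$, capped at $\lceil2\omega T\rceil$. Let $\Lambda_l(p)=\log\mathbb E_le^{p\zeta_{l+1}}$. For $l<\tau$ and $p=O(H)$, equations (1) and (2) become
$$X_{l+1}-X_l=\frac{X_l^2}T+O(T^{-2})+\zeta_{l+1},\qquad\Lambda_l''(p)=\frac{1+O(1/T)}{HT}.\tag{10}$$

Let $\mathcal G$ be the event $\sum_{l<\tau}(X_{l+1}-X_l)^2\le C/H$. Its complement is negligible. Indeed, by Bernstein's inequality, $|\zeta_{l+1}|\le T^{-1/3}$ for all $l<\tau$ outside a negligible event. The squares truncated at $T^{-2/3}$ have conditional means $O(1/(HT))$. By Azuma's inequality, their sum exceeds the sum of these means by $1/H$ with probability at most $\exp(-cT^{1/3}/H^2)$. The drift contributes only $O(1/T)$.

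Define
$$\Psi(x)=\int_0^x\big(\sqrt{1+z^4}-z^2\big)dz,\qquad\Upsilon(x)=\int_0^x\frac{dz}{\sqrt{1+z^4}}.$$
Both functions are increasing and have bounded second derivatives. Direct calculation gives
$$x^2\Psi'+\tfrac12(\Psi')^2=\tfrac12,\qquad3\Psi=x\Psi'+2\Upsilon.$$
In particular, $\Upsilon(\infty)=\omega$ and $\Psi(\infty)=2\omega/3$.

Put $p_l=H\Psi'(X_l)$ and
$$Y=\prod_{l<\tau}\exp\big(p_l\zeta_{l+1}-\Lambda_l(p_l)\big).$$
This is a stopped martingale with $\mathbb EY=1$. Comparison with the same martingale for $4p_l$ gives $\mathbb EY^4\le e^{CH}=m^{O(1)}$. On $\mathcal G$, equation (10) and Taylor's theorem give
$$\log Y=H\sum_{l<\tau}\Big[\Psi'(X_l)(X_{l+1}-X_l)-\frac1{2T}\Big]+o(1)=H\Big[\Psi(X_\tau)-\frac\tau{2T}\Big]+O(1).\tag{11}$$

### C.2 Before the cutoff

Take $\beta=1$ and $t'\in(t,1)$, so that $L\le t'\omega T$ for large $n$. Choose $R$ with $\Psi(R)-t'\omega/2>\omega/6$. Since $H\omega/6=\log n$, equation (11) and Markov's inequality for $Y$ give
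$$\Pr(\tau\le L,\ X_\tau\ge R)=o(1/n).$$
By (8) and (9), w.h.p. $X_\tau\ge-C_0>-R$ for every input. So w.h.p. every input has $\tau>L$, and hence $U_{i,L}\le C/L$.

If $LN_{i,L}>c_0$, this implies $U_{i,L}\le CN_{i,L}$. Otherwise Lemma 7 gives the same bound. Since $m\ge n^{3/2}$,
$$\mathbb E\sum_iN_{i,L}^2\le CnL/m=O\big((\log n)^{-1/3}\big).$$
Finally, $L\gg m^{1/4}\ge c\log(n/\delta)$. So the network is deep and $m\gg n\log(nL)$. Proposition 9 proves part (a).

### C.3 After the cutoff

Fix $\beta\in(t^{-3},1)$ and $\beta'\in(\beta,1)$.

**One input.** Let $Q$ be the probability measure with density $Y$. By Cauchy–Schwarz, $Q(\mathcal G)\to1$. Under $Q$, for $l<\tau$, the variable $\zeta_{l+1}$ has conditional mean $\Lambda_l'(p_l)=\Psi'(X_l)/T+O(T^{-2})$ and conditional variance $O(1/(HT))$. Thus $X$ has drift $\sqrt{1+X_l^4}/T+O(T^{-2})$.

Expand $\Upsilon(X_l)$ to second order. The martingale part has variance $O(1/H)$, and the quadratic terms sum to $O(1/H)$ on $\mathcal G$. Hence $\Upsilon(X_\tau)-\tau/T\to0$ in $Q$-probability.

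Since $\Upsilon<\omega$ and $\Upsilon(-R)<0$, this rules out both reaching the cap and exiting at $-R$. The overshoot is $o(1)$ on $\mathcal G$. So $X_\tau\to R$ and $\tau/T\to\Upsilon(R)$ in $Q$-probability.

Let
$$\mathcal E=\{X_\tau\ge R,\ \ \tau\le\omega T,\ \ Y\le n^{\beta'}\}.$$
As $R\to\infty$ we have $\Psi(R)-\Upsilon(R)/2\to\omega/6$, and $H\omega/6=\beta\log n$. For large $R$, equation (11) therefore gives
$$\mathbb E[Y1_{\mathcal E}]=Q(\mathcal E)\to1.\tag{12}$$

**Two inputs.** For $i\ne j$ and $l<\tau_i\wedge\tau_j$, put
$$d_l=\log\mathbb E_l\exp\big(p_{i,l}\zeta_{i,l+1}+p_{j,l}\zeta_{j,l+1}\big)-\Lambda_{i,l}(p_{i,l})-\Lambda_{j,l}(p_{j,l}).$$
Then $Y_iY_j\exp(-\sum_ld_l)$ has mean 1.

Each of the $m$ neurons is tilted by $O(HT/m)=O(T^{-2})$. By Mehler's formula, two functions of $\rho$-correlated Gaussians have correlation at most $|\rho|$. Expanding the joint cumulant generating function to second order gives
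$$d_l\le C|\rho_{ij,l}|H/T+O(mT^{-6}).$$

Apply Lemma 8 with tail parameter $\sqrt m$ and horizon $\lceil2\omega T\rceil$. Outside a negligible event, $|\rho_{ij,l}|\le Cm^{-1/4}$ for $Cm^{1/4}\le l<\tau_i\wedge\tau_j$. In that case
$$\sum_ld_l\le CH\big(m^{1/4}/T+m^{-1/4}\big)=o(1).$$
The negligible event contributes $o(1)$ to $\mathbb EY_iY_j$, by the fourth moment bound. Hence, uniformly in $i\ne j$,
$$\mathbb EY_iY_j\le1+o(1).\tag{13}$$

**Many inputs.** By (12) and (13), the average $\frac1n\sum_iY_i1_{\mathcal E_i}$ has mean $1-o(1)$ and second moment at most $n^{\beta'-1}+1+o(1)$. It therefore tends to 1 in probability. Each summand is at most $n^{\beta'}$, so w.h.p. at least $n^{1-\beta'}/2$ of the events $\mathcal E_i$ occur.

**Escape.** For such an input and $l\ge\tau$, let $z_l=X_l-aT(G_l-G_\tau)$. Then $z_\tau\ge R\ge4C_0$, and (8) gives $|z_l-X_l|\le2C_0$ up to layer $3\omega T$. While $|u_l|\le\eta_0$, equation (9) gives
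$$z_{l+1}\ge z_l+z_l^2/(8T).$$
So $z$ doubles within $8T/z+1$ layers. Summing these times, $u_l\operatorname{sign}(a)$ enters $[\eta_0,2\eta_0]$ by layer $(\omega+17/R)T$. It cannot jump over this interval, since its steps are $O(\eta_0^2)+o(1)$.

For large $R$, that layer precedes $tL_c-1$. On this interval $V$ moves points away from 1. Lemma 10, followed by Lemma 11 with $b=\eta_0$, gives $\kappa^-\ge cn^{1-\beta'}$ w.h.p. Taking $\beta'$ close to $t^{-3}$ proves part (b).

For part (c), Appendix F shows that $a>0$ and that $V(q)/q$ increases from 1 to $\pi/(\pi-1)$ on $[1,\infty)$. Take $\beta$ close to 1 and $R$ large. Then w.h.p. some input has $q\ge1+\eta_0$ by layer $(1+\epsilon/2)L_c$. By (6) with small $\eta$, after $O(1)$ more layers its squared length grows by a factor arbitrarily close to $\pi/(\pi-1)$ per layer.

Meanwhile $q_{1,L}\to1$ in probability, by Lemma 7 and $L^3/m\to0$. The condition number is at least the ratio of any two diagonal entries, which proves (c). ∎

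## Appendix D. Proofs of Theorem 5 and Corollary 4

### D.1 The activation

For small $h>0$ and large $R$, let $\sigma$ be the normalization of
$$\phi(x)=R\tanh(x/R)+h\psi(x),\qquad\psi(x)=(1-x)e^{-x^2/2}.$$
This function is smooth and bounded, with bounded derivatives. Its even part is $he^{-x^2/2}$, so Assumption 2 holds. For $R\ge1$ we have $\operatorname{sech}^2(x/R)\ge e^{-2|x|}\ge c|\psi'(x)|$. Thus $\sigma$ is strictly increasing for small $h$. It is also 2-Lipschitz for small $h$ and large $R$.

First set $R=\infty$, so that $\phi=x+h\psi$. Let $p(q)=(1+q)^{-3/2}$ and $\dot V(q)=\mathbb E\sigma'(\sqrt qZ)^2$. A Gaussian integral gives $\mathbb E\psi'(\sqrt qZ)=-p(q)$. Using Stein's identity, on $[0,1]$ we obtain
$$V(q)=q-2hq\big(p(q)-p(1)\big)+O(h^2),\qquad\dot V(q)=1-2h\big(p(q)-p(1)\big)+O(h^2).$$
The first error term is $O(h^2)$ in $C^1[0,1]$ and vanishes at $q=1$. Since $\psi$ is not affine, it follows that
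$$\gamma-1\asymp h,\qquad\mu\asymp h^2,\qquad\chi-1\asymp h^2,\tag{14}$$
with absolute constants.

For small $h$, the expansions also show the following:

- $V'>0$ on $[0,1]$;
- $V(q)\le q-ch(1-q)$ on $[0.1,1]$;
- $V'<1$ and $\dot V<1$ on $[0,0.1]$.

As $R\to\infty$, the map $V$ converges in $C^1[0,1]$, $\dot V$ converges uniformly, and $\mu$ converges. So these properties and (14) persist for a large finite $R=R(h)$, which we now fix.

By (5), $V(0)>0$. Hence $V$ has a fixed point $q_-\in(0,0.1)$ that attracts all of $[0,1)$, and
$$0<V'(q_-)<1,\qquad\dot V(q_-)<1.\tag{15}$$

**Proof of Corollary 4.** For this family, (14) gives $A^*\ge c(1+\nu)/\sqrt\mu$. The lower bound follows from Theorem 3(b).

For the upper bound, let $\sigma$ be any 2-Lipschitz normalized activation. Changing its sign if necessary, $\mathbb E(\sigma(Z)-Z)^2\le2\mu$. By Cauchy–Schwarz,
$$\gamma-1=\tfrac12\mathbb E\big[(\sigma(Z)-Z)(\sigma(Z)+Z)(Z^2-1)\big]\le C\sqrt\mu.$$
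The network with $L=\lceil3\log(n/\delta)/\mu\rceil$ is deep, and it has $w\le(n/\delta)^{C/\sqrt\mu}$ for large $n$. Apply Theorem 1(a). ∎

### D.2 Top layer kernel matrix

We prove Theorem 5 with $5\epsilon$ in place of $\epsilon$. By (14), we can choose $h$ so small that
$$\gamma^{2l}\le n^A\quad\Longrightarrow\quad\chi^l\le n^\epsilon\ \text{ and }\ (1-\mu)^l\ge n^{-\epsilon}.\tag{16}$$
If $\gamma^{2L}\ge mn^{-\epsilon}$, apply Proposition 12. Otherwise apply Lemma 14 and (16). In both cases $\kappa^-\ge n^{1-2\epsilon}$ w.h.p. So $\kappa(K)$ and $\lambda_{\max}(K)$ are both at least $cn^{1-2\epsilon}$.

### D.3 Neural tangent kernel matrix

The gradients with respect to $v$ contribute $K$ to $\Theta$, so $\Theta\succeq K$. It therefore suffices to find an input with $\Theta_{ii}\le n^{2\epsilon}$.

**An input whose length falls to $q_-$.** Consider a fixed number $k$ of the inputs. At each fixed layer, their pairwise correlations converge to a common limit in $[0,1/2]$. By Mehler's formula, so do the correlations of their increments $\xi$. As in Proposition 12, the vector $(\sqrt mG_{i,l_1})_{i\le k}$ converges to a centered exchangeable Gaussian vector with correlation in $[0,1/2]$. The probability that this limit has a negative coordinate tends to 1 as $k\to\infty$.

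Apply (7) with $l=l_1$ to these $k$ inputs. With probability as close to 1 as we wish, one of them satisfies
$$|u_l|\le2B\eta\ \ (l\le l_1),\qquad u_{l_1}\le-b\eta/(2\gamma).$$
By (6), after $O(1)$ more layers its squared length stays in any prescribed neighborhood of $q_-$. It remains to bound $\Theta_{ii}$ for a given input on this event, and to take a union bound over the $k$ inputs.

**Its gradient.** Condition on all preactivations $y_l=W_l\Phi_{l-1}$ of this input. Let $P_l$ be the projection onto $\Phi_l$. Then, in law,
$$W_l=y_l\Phi_{l-1}^\top/q_{l-1}+\widetilde W_l(I-P_{l-1}),$$
with independent standard Gaussian matrices $\widetilde W_l$. Backpropagation reads
$$g_L=v,\qquad d_l=m^{-1/2}\operatorname{diag}(\sigma'(y_l))\,g_l,\qquad g_{l-1}=W_l^\top d_l,$$
and $\Theta_{ii}=q_L+\sum_{l=1}^Lq_{l-1}\|d_l\|^2$.

Conditionally, $d_l$ is independent of $\widetilde W_l$. So the conditional second moment of $g_l$ has the form $r_lP_l+t_l(I-P_l)$, where $r_L=t_L=1$ and
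$$t_{l-1}=\mathbb E\|d_l\|^2,\qquad r_{l-1}=\mathbb E(y_l\cdot d_l)^2/q_{l-1}.$$

W.h.p. all $q_l$ lie in $[c,C]$. Also w.h.p., the empirical means of $\sigma'(y)^2$, $y\sigma(y)\sigma'(y)$, $\sigma(y)^2$ and $y^2$ in every layer are within $o(1)$ of their Gaussian values. For $y\sim\mathcal N(0,q)$ we have $\mathbb E[y\sigma(y)\sigma'(y)]=qV'(q)$. With $q=q_{l-1}$, it follows that
$$t_{l-1}\le\big(\dot V(q)+o(1)\big)t_l+\frac Cmr_l,\qquad r_{l-1}\le\Big(\frac{qV'(q)^2}{V(q)}+o(1)\Big)r_l+Ct_l.$$

Run this recursion down from layer $L$, skipping any of the following stages that lie above $L$.

- Near $q_-$, both leading coefficients are below 1 by (15). So $r_l+C't_l$ decays geometrically for a large constant $C'$, and these layers contribute $O(1)$ to $\sum_lt_l$.
- The $O(1)$ intermediate layers cost a constant factor.
- In the first $l_1$ layers, the leading coefficients are arbitrarily close to $\chi$ and $\gamma^2$ when $\eta$ is small. Since $\gamma^{2l_1}\le m\le n^A$, Lemma 13 and (16) give $t_l\le n^{3\epsilon/2}$.

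The conditional mean of $\Theta_{ii}$ is thus $O(n^{3\epsilon/2}\log n)$. By Markov's inequality, $\Theta_{ii}\le n^{2\epsilon}$ with conditional probability $1-o(1)$. Hence $\kappa(\Theta)\ge cn^{1-4\epsilon}$ w.h.p. ∎

## Appendix E. Optimization proof

**Proof of Theorem 6.** The loss is non-increasing for these step sizes, so it suffices to consider step $t=\lfloor n^{1-\epsilon}\rfloor$. Let $f_0$ be the vector of initial outputs, $y$ the vector of labels, and $P=(I-\frac{2\eta}nK)^t$. The residual is $r=P(f_0-y)$.

Since $(1-x)^t\ge1-tx$ on $[0,2]$, we have $P\succeq I-2tK/\lambda_{\max}(K)$. Therefore
$$-y\cdot r\ge n-\frac{2t\,y^\top Ky}{\lambda_{\max}(K)}-|y^\top Pf_0|.$$
Because $\sigma$ is bounded, $\mathbb E\,y^\top Ky=\mathbb E\operatorname{tr}K\le Cn$. Because $\|P\|\le1$, also $\mathbb E(y^\top Pf_0)^2\le\mathbb E\|f_0\|^2\le Cn$. Theorem 5 gives $t/\lambda_{\max}(K)\le n^{-\epsilon/2}$ w.h.p.

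So $-y\cdot r\ge(1-o(1))n$ w.h.p. By Cauchy–Schwarz, $\|r\|^2/n\ge1-o(1)$. ∎

## Appendix F. Calculations for standard activations

Let $\sigma$ be the normalization of $\phi$. From $\gamma=\mathbb E[Z\sigma'(Z)\sigma(Z)]$ we get
$$\gamma-1=\frac{\operatorname{Cov}\big(Z\phi'(Z)-\phi(Z),\ \phi(Z)\big)}{\operatorname{Var}\phi(Z)}.$$

**Shifted ReLU.** For $\phi=\max(x-b,0)$ we have $x\phi'-\phi=b\,1_{x>b}$. The indicator is positively correlated with $\phi$, so $\gamma-1$ has the sign of $b$.

**Softplus.** Here $\phi=x/2+\phi_e$, with $\phi_e$ even and strictly convex. Both $x\phi'-\phi=x\phi_e'-\phi_e$ and $\phi_e$ are even and strictly increasing in $|x|$. So the covariance is positive.

**GELU.** Here $x\phi'-\phi=x^2e^{-x^2/2}/\sqrt{2\pi}$. Integration by parts shows that the covariance is $\frac1\pi\big(\frac1{3\sqrt3}-\frac18\big)>0$.

**ReLU.** The first four moments of $\max(Z,0)$ are $1/\sqrt{2\pi}$, $1/2$, $2/\sqrt{2\pi}$ and $3/2$. They give
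$$V(q)=q+\frac{(\sqrt q-1)^2}{\pi-1},\qquad\gamma=1,\qquad a=\frac1{4(\pi-1)},\qquad s=\frac{5\pi^2-8\pi-4}{(\pi-1)^2}.$$
Hence $\omega^4/(6a^2s)\approx32.79$, whose cube root is approximately $3.20$.
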